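# Semi-soft Clustering with Unequal mRNA Lifetimes: K+3 Generic Genes Determine the Direction and Relative Timing of a Lineage

Claude

*Autonomous unpublished manuscript*

## Abstract

Semi-soft clustering describes a developing tissue by $K$ pure types and the cells in transit between them. It leaves open which way those cells move and how long they take. We answer both questions in a kinetic version of the model, where transcription is a nonnegative combination of $K$ programs and each gene decays at its own unknown constant rate. Suppose cells follow a finite tree of deterministic paths that leave a pure equilibrium at a finite time. For every such tree with piecewise continuous program activities, and almost every choice of $p\ge K+3$ genes, the distribution of Poisson counts in one snapshot determines the direction and duration of every branch, up to one unit of time. Uniqueness holds among all kinetic models with at most $p-3$ programs, and requires no splicing information, time labels, steady state or known library sizes. Any arc of the tree determines its own direction and clock, and this local statement fails with $K+2$ genes. For an $m$-dimensional continuum of cells with generic activities, the local threshold is $K+m+2$. Given an accurate ordering of the cells on a smooth nondegenerate arc, in unknown orientation and without dropouts, an algorithm called SIMMER recovers the orientation and estimates the standardized decay rates at rate $n^{-1/2}$.

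## 1 Introduction

When a progenitor commits to a new fate, its transcriptome does not change all at once. Short-lived transcripts follow the new program almost immediately, while long-lived ones persist from the old program. Different genes in a transitional cell therefore report on different periods of its past.

Zhu et al. (2018) introduced semi-soft clustering, and the SOUP algorithm, to study such cells. They model expected expression as a mixture of $K$ profiles, use pure cells to identify the memberships, and turn the memberships into a developmental ordering. The analyst must supply the starting or ending type, and the ordering carries no durations. Pseudotime methods generally share these limitations (Trapnell et al., 2014).

In this paper we show that the missing information is present in the same counts, provided that genes decay at different constant rates. The rates need not be known. Unequal lags bend a trajectory out of the span of the $K$ profiles, and the bent curve admits only one direction and one clock among models with at most $p-3$ programs. Pure cells again play a central part. If a lineage leaves a pure equilibrium at a finite time, the conclusion holds for *every* piecewise continuous course of transcription and almost every set of $p\ge K+3$ genes (Theorems 1 and 2).

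We then recover the dynamics by linear algebra (Theorem 3), show that the number of genes is sharp for local identification (Theorem 4), and give convergence rates when an ordering of the cells is available (Theorem 5). Finally, we treat continua of fates with generic activities (Theorem 6). All results are theoretical, and the proofs are in the Supporting Information.

## 2 Method

### 2.1 Background

Let $C\in[0,\infty)^{p\times K}$ hold the profiles of $K$ types on $p$ genes. Let $\gamma\in(0,\infty)^p$ hold the decay rates, and put $\Gamma=\mathrm{diag}(\gamma)$ and $A=\Gamma C$. The columns $a_k$ of $A$ are the transcription *programs*. A cell with activities $\theta(t)\in[0,\infty)^K$ has expected expression $y(t)$, where

$$\dot y=A\theta-\Gamma y.\tag{1}$$

Suppose all rates are equal and the cell starts at equilibrium. Then $y=C\bar\theta$, where $\bar\theta$ is a weighted average of past activities. When the activities sum to one, this is the mean model of Zhu et al. (2018).

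**Definition 1.** A *model* with $K$ types and dimension $m\ge1$ consists of $C$, $\gamma$, an $m$-dimensional $C^1$ manifold $M$ of cell states, a continuous vector field $F$ on $M$, a continuous map $\theta:M\to[0,\infty)^K$, and a $C^1$ map $y:M\to(0,\infty)^p$. We require that

$$Dy[F]=A\theta-\Gamma y,\tag{2}$$

and that the composition $x=y/|y|_1$ embeds $M$ in the open simplex $\Delta$.

We identify $M$, which may be disconnected, with its image. Thus $F$ is the velocity of the composition. Cells are independent and identically distributed, with conditionally independent counts

$$X_{ig}\sim\mathrm{Poisson}(s_i\,d_{ig}\,x_{ig}).\tag{3}$$

Here $x_i\in\Delta$ has any distribution whose support is the closure of $M$ in $\Delta$. The library size $s_i>0$ and the dropout pattern $d_i\in\{0,1\}^p$ may depend on $x_i$ and on each other. We ask only that, given $(x_i,s_i)$, there is a positive probability of no dropout. All these distributions are unknown, so proliferation, death and sampling bias may change the density of cells arbitrarily.

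Without kinetic structure, a snapshot does not determine velocity. Weinreb et al. (2018) describe the ambiguities and resolve them by assuming gradient dynamics and known entry and exit rates; see also Nguyen & Malysheva (2026). Guan et al. (2024) obtain identifiability from snapshots at known times. Stanhope et al. (2014) identify linear systems from a single trajectory whose timing is observed.

RNA velocity obtains direction from a second measurement per gene, the unspliced count (La Manno et al., 2018). Likelihood-based versions commonly assume piecewise constant transcription (Bergen et al., 2020; Fang et al., 2025; Sabbioni et al., 2025). Aivazidis et al. (2025) use shared transcription modules. Lederer et al. (2024) and Zhou et al. (2026) constrain velocity to be tangent to an expression manifold, which is also our starting point. All of these methods are fitted to spliced and unspliced counts.

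Closer to our data, Li et al. (2024) estimate velocity from lags between regulators and their targets. Joly-Smith et al. (2021) use reporters with different lifetimes to constrain upstream dynamics from static variability. The idea that lags carry temporal information is therefore established. To our knowledge, no earlier theorem identifies direction and elapsed time from relative total counts when both the rates and a nonparametric transcription input are unknown.

### 2.2 SIMMER

Call a model *regular* if $C$ has positive entries, any $K$ rows of $C$ are linearly independent, the rates are distinct, and $\theta$ never vanishes.

We also need the trajectories to satisfy no accidental algebraic relations. Suppose each component of $M$ has coordinates $(t,z_1,\dots,z_{m-1})$ with $F=\partial_t$. Put

$$J=(y,\partial_{z_1}y,\dots,\partial_{z_{m-1}}y),$$

so that $J=y$ when $m=1$. The model is *rich* if, whenever a polynomial $Q(\theta,J)$ vanishes along an open set $O\subset M$, the polynomial $Q(\theta(\xi),\cdot)$ is identically zero for every $\xi\in O$. Theorems 2 and 6 establish this property.

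A *shared piece* of two models is a nonempty set that is relatively open in both $M$ and $M^*$. A model *has pure cells of every type* if each unit vector $e_k$ is in the closure of the values of $\theta/|\theta|_1$. The *membership* of a cell in type $k$ is that type's share of its current transcription, $\theta_k|a_k|_1/|A\theta|_1$.

**Theorem 1 (Identifiability).** *Consider a regular, rich model with $K$ types and dimension $m$. Consider any second model, marked by stars, with $K^*\le p-m-2$ types.*

*(a) On any shared piece $U$, we have $F^*=\beta F$ for a single constant $\beta>0$.*

*(b) If $\theta(U)$ spans $\mathbb R^K$, then $K^*\ge K$. If also $K^*=K$, then $\gamma^*=\alpha\mathbf 1+\beta\gamma$ for some $\alpha\in\mathbb R$.*

*(c) If the models give the same distribution in (3), then $M\cap M^*$ is a shared piece, dense in both. If also $K^*=K$ and both have pure cells of every type, then the normalized programs $a_k/|a_k|_1$ and the memberships agree, up to permutation of labels.*

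The second model need not be regular or rich. The constant $\beta$ is the unit of time. The shift $\alpha$ is a common dilution rate, which compositions cannot reveal: replacing $(y,\theta,\Gamma)$ by $(e^{-\alpha t}y,e^{-\alpha t}\theta,\Gamma+\alpha I)$, with $A$ fixed, preserves (1).

**Lineages.** A *lineage* is a finite rooted tree with positive edge lengths, carrying nonzero activities $\theta\in[0,\infty)^K$. The activities are continuous on each closed edge and may jump at nodes. The age $t$ of a point is its distance from the root. Expression starts at the pure equilibrium $y=Ce_1$ and evolves continuously by (1).

We count age from the moment of departure, so no edge leaving the root has $\theta\equiv e_1$ on an initial segment. We place branch points where paths separate, so no two edges leaving a node carry the same activities on an initial segment. Let $M$ be the union of the open edges, with $F=\partial_t$. Cells resting at the root may form an atom of the sampling distribution.

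**Theorem 2 (Pure root).** *Fix any lineage and any $p\ge K+3$. For Lebesgue-almost every $(C,\gamma)$ with positive entries, the composition map is injective on the tree, and the lineage is a regular, rich model of dimension one.*

*Consequently, among all models with at most $p-3$ types, the distribution of the counts determines the direction of every edge, and all elapsed times up to one common factor.*

The algorithm SIMMER, for Snapshot Inference of Motion from mRNA Elimination Rates, makes this constructive. Its input is a closed arc inside an open edge, with any regular $C^1$ parametrization $x(u)$, $0\le u\le1$. The age $t(u)$ is unknown and may be increasing or decreasing.

**Find the rates.** Let $\mathcal Q$ be the space of maps $q:\mathbb R^p\to\mathbb R^p$ whose coordinates are homogeneous quadratics and which satisfy $\langle q(w),w\rangle\equiv0$. Its dimension is $O(p^3)$. Define

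$$(\mathcal Tq)(v)=\int_0^1\{\min(u,v)-uv\}\,\langle q(x(u)),x'(u)\rangle\,du,\qquad 0\le v\le 1.$$

Compute three null spaces:

$$\begin{aligned}
\mathcal K&=\{q\in\mathcal Q:\mathcal Tq=0\},\\
\mathcal A&=\{a:\langle q(w),a\rangle\equiv0\text{ for all }q\in\mathcal K\},\\
\mathcal B&=\{b\perp\mathbf 1:\langle q(w),\mathrm{diag}(b)w\rangle\equiv0\text{ for all }q\in\mathcal K\}.
\end{aligned}\tag{4}$$

**Find the clock.** Take a unit vector $b\in\mathcal B$ and put $B=\mathrm{diag}(b)$. Let $P$ be the orthogonal projector onto $\mathcal A^\perp$. At each $u$, solve

$$Px'=-\lambda\,PBx-\kappa\,Px\tag{5}$$

for $(\lambda,\kappa)$ by least squares. Then set

$$\Lambda(u)=\int_0^u\lambda,\qquad S=\int_0^1\{\lambda\langle b,x\rangle+\kappa\},\qquad \sigma=\mathrm{sign}\{S\Lambda(1)\}.\tag{6}$$

Write $\gamma^\circ=\gamma-\bar\gamma\mathbf 1$ for the centered rates, and choose the unit of time so that $|\gamma^\circ|_2=1$.

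**Theorem 3 (SIMMER recovery).** *In a regular, rich lineage with $p\ge K+3$, the space $\mathcal A$ is the span of $A\theta$ over the arc, and $\mathcal B=\mathbb R\gamma^\circ$. The vectors $Px$ and $P\Gamma x$ are linearly independent outside a closed nowhere dense subset of the arc. If they are independent on the whole arc, then*

$$\gamma^\circ=\sigma b,\qquad t(u)-t(0)=\sigma\Lambda(u).$$

## 3 Performance Evaluation

### 3.1 The number of genes

With one gene fewer than Theorem 1 requires, the local shape of the population says nothing about its velocity.

**Theorem 4 (Sharpness).** *Take any model of dimension $m$ with $p\ge m+2$. If $m\ge2$, assume that $y$ is $C^2$ in local coordinates. Fix a state $\xi_0$ and a nonzero tangent vector $f$ there. For almost every $\gamma^*$, there is a model with $p-m-1$ types and rates $\gamma^*$ such that $M^*$ is a neighborhood of $\xi_0$ in $M$ and $F^*(\xi_0)=f$.*

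In particular, with $K+2$ genes, a short enough arc around any state of a lineage can be run backward by another $K$-type model. This sharpness concerns Theorem 1(a). We do not claim it when the competitor must reproduce an entire tree.

### 3.2 Finite samples

Sample $n$ cells from an arc, with independent ages $t_i$ drawn from a positive $C^1$ density. Let $H$ be either their distribution function or one minus it. Suppose an ordering of the cells has ranks $R_i$ satisfying

$$\max_i|R_i/n-H(t_i)|=O_P(\varepsilon_n),\tag{7}$$

for a known sequence $\varepsilon_n\to0$ with $\varepsilon_n\ge n^{-1/2}$. A correct ordering, in either orientation, satisfies (7) with $\varepsilon_n=n^{-1/2}$ by the Dvoretzky–Kiefer–Wolfowitz inequality.

Assume that, given the ages and ranks, the observed proportions $X_i/|X_i|_1$ are independent with means $x_i$. This holds for Poisson counts without dropouts, conditioned on at least one read per cell, if the ordering is computed from conditionally independent reads.

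Divide the values $R_i/n$ into $\lfloor\varepsilon_n^{-1/2}\rfloor$ equal bins. Let $\hat x$ interpolate the mean proportions linearly between bin midpoints, extended linearly to $[0,1]$. Run SIMMER on $\hat x$, replacing each null space by the span of the right singular vectors with singular value at most $\varepsilon_n^{1/2}$.

**Theorem 5 (Estimation).** *Fix a lineage and an arc satisfying all the conditions of Theorem 3, with $\theta$ of class $C^1$ on the arc. Under the sampling assumptions above, the sign of $\hat S$ equals the sign of $t'$, and $\dim\hat{\mathcal A}=\dim\mathcal A$, with probability tending to one. Moreover,*

$$|\hat\sigma\hat b-\gamma^\circ|_2+\|\hat P-P\|=O_P(\varepsilon_n),$$

$$\max_i\big|\hat\sigma\hat\Lambda(R_i/n)-\{t_i-H^{-1}(0)\}\big|=O_P\big(\varepsilon_n^{3/4}\sqrt{\log(1/\varepsilon_n)}\big).$$

Thus a correct but unoriented ordering gives the standardized rates at the parametric rate, even with one read per cell on these $p$ genes.

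## 4 Results

### 4.1 A continuum of fates

Cells may differ continuously in fate bias or in the pace of their programs. A *sheet* has states $(t,z)\in(0,T)\times(0,1)^{m-1}$ and positive activities $\theta(t,z)$. Its initial expression $y(0,z)=y_0(z)$ is positive and $C^1$ on the closed cube, and it evolves by (1) for each $z$.

**Theorem 6 (Continuum of fates).** *Fix $y_0$, a positive matrix $C$ with any $K$ rows independent, distinct rates, and $1\le r\le\infty$. Among positive $C^r$ activities on the closed box, there is a residual set for which the sheet is regular and rich. Theorem 1 applies to each such sheet whose composition map is an embedding.*

For these sheets, $K+m+2$ genes determine the velocity field up to the unit of time, among models with at most $K$ types. No gradient assumption is made. In particular, the snapshot determines which states lie on a common trajectory.

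### 4.2 Why the assumptions are needed

**Unequal rates.** Suppose $y=C\bar\theta$ with $\bar\theta$ positive and $C^1$. Give all genes rate one. Locally, any small enough field $F^*$ satisfies (2) with $\theta^*=\bar\theta+D\bar\theta[F^*]$. So the static semi-soft model leaves direction undetermined.

**Departure at a finite time.** For any genes, $\theta(t)=(1,e^t)$ admits the solution $y=Ce_1+e^t(\Gamma+I)^{-1}a_2$. This is a positive combination of two fixed vectors, so the preceding ambiguity applies. The trajectory is at the pure state only in the limit $t\to-\infty$.

**Generic activities on sheets.** Let $\theta=e_1+z\phi(t)$ and $y_0=Ce_1$. Then $z\partial_zy=y-Ce_1$. For $\alpha>0$, the field $F^*=\partial_t-\alpha z\partial_z$ satisfies

$$Dy[F^*]=A\theta+\alpha Ce_1-(\Gamma+\alpha I)y.$$

On any embedded piece, this is a model with $K+1$ types and different trajectories. Hence "every lineage" in Theorem 2 cannot be extended to "every sheet."

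## 5 Discussion

In the kinetic model, the departure of transitional cells from the semi-soft factorization carries the direction and timing of development. Tangency to the observed set of states fixes the velocity up to a constant, and nonnegativity of transcription fixes its sign. The density of cells is never used, which is why unknown growth and sampling do not affect identification.

The conclusions rest on constant first-order decay, transcription of exactly low rank, and a set of states of low dimension. Diffusions that fill expression space are not covered. Theorem 5 requires an ordering and excludes dropouts, although Theorems 1 and 2 do neither. Its constants depend on the model and can be expected to be large when rates are nearly equal or transitions are slow relative to transcript lifetimes. Whether present experiments are precise enough to exploit the effect is an empirical question that we have not examined.

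# Supporting Information

## S1 Theorems and proofs

### S1.1 Identifiability

Recall that a wedge product of vectors vanishes exactly when they are linearly dependent.

**Lemma S1.** *Let $P$ be a linear map on $\mathbb R^p$ of rank at least three, and let the rates be distinct. The following hold for polynomials in $w\in\mathbb R^p$.*

*(i) $Pw\wedge P\Gamma w\not\equiv0$.*

*(ii) If $Pw\wedge P\Gamma w\wedge Pa\equiv0$, then $Pa=0$.*

*(iii) If $Pw\wedge P\Gamma w\wedge P\,\mathrm{diag}(b)w\equiv0$, then there are $\alpha,\beta$ with $b_g=\alpha+\beta\gamma_g$ whenever $Pe_g\ne0$.*

*Proof.* Put $\pi_g=Pe_g$. The coefficient of $w_gw_h$ in $Pw\wedge P\Gamma w$ is $(\gamma_h-\gamma_g)\pi_g\wedge\pi_h$. This proves (i). It also proves (ii), because a nonzero $Pa$ can be completed to an independent triple by two of the $\pi_g$.

In (iii), for distinct $g,h,i$, the coefficient of $w_gw_hw_i$ is

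$$\det\begin{pmatrix}1&1&1\\ \gamma_g&\gamma_h&\gamma_i\\ b_g&b_h&b_i\end{pmatrix}\pi_g\wedge\pi_h\wedge\pi_i.$$

So for each independent triple, the three points $(\gamma_g,b_g)$ are collinear. Fix one such triple. Its line is not vertical, since the rates are distinct. Any other nonzero $\pi_j$ can replace one member of the triple while preserving independence. The two remaining points determine the same line, so $(\gamma_j,b_j)$ lies on it. □

*Proof of Theorem 1.* (a) On $U$, write $y^*=\nu y$, with $\nu$ positive and $C^1$. The space

$$L=\mathbb Rx\oplus T_xM=\mathrm{span}(y,\partial_ty,\partial_{z_1}y,\dots,\partial_{z_{m-1}}y)$$

is the same for both models. Since $x$ is an immersion, for a tangent vector $f$ and a scalar $c$,

$$Dy[f]+cy=0\quad\Longrightarrow\quad f=0\text{ and }c=0.\tag{S1}$$

The same implication holds for $y^*$.

Let $P$ be a linear map whose kernel is the column space of $A^*$. Its rank is at least $m+2$. The starred equation (2) gives

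$$P\,Dy^*[F^*]=-P\Gamma^*y^*.\tag{S2}$$

Hence $P\Gamma^*y\in PL$. Using $\partial_ty=A\theta-\Gamma y$, we obtain on $U$

$$Py\wedge P\Gamma^*y\wedge P(A\theta-\Gamma y)\wedge P\partial_{z_1}y\wedge\dots\wedge P\partial_{z_{m-1}}y=0.$$

The coordinates of this expression are polynomials in $(\theta,J)$. By richness, for each value of $\theta$ attained on $U$, they vanish for all $J$. Three independent vectors in the range of $P$ can be extended by $m-1$ more, so

$$Pw\wedge P\Gamma^*w\wedge P(A\theta-\Gamma w)=0\quad\text{for all }w\in\mathbb R^p.\tag{S3}$$

The cubic and quadratic parts in $w$ vanish separately. Lemma S1(iii), applied to the cubic part, gives

$$\gamma_g^*=\alpha+\beta\gamma_g\quad\text{for }g\in G:=\{g:Pe_g\neq0\}.\tag{S4}$$

Equivalently, $P\Gamma^*=\alpha P+\beta P\Gamma$.

Next, $P$ is injective on $L$ on a dense open subset $U'$ of $U$. Otherwise the wedge of $Py$, $P(A\theta-\Gamma y)$ and the $P\partial_{z_j}y$ would vanish on an open set. Richness would then give $Pw\wedge P(A\theta-\Gamma w)\equiv0$, whose quadratic part contradicts Lemma S1(i).

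Suppose $\beta=0$. Then $\alpha>0$ by (S4), and (S2) gives $Dy^*[F^*]+\alpha y^*=0$ on $U'$. This contradicts (S1). Hence $\beta\ne0$, and the quadratic part of (S3) becomes $Pw\wedge P\Gamma w\wedge PA\theta\equiv0$. By Lemma S1(ii),

$$PA\theta=0\quad\text{on }U.\tag{S5}$$

It follows that $P\,Dy[F]=-P\Gamma y$. Dividing (S2) by $\nu$ and using (S4), we find

$$P\big\{Dy[F^*-\beta F]+(D\log\nu[F^*]+\alpha)\,y\big\}=0.$$

The vector in braces lies in $L$, so it vanishes on $U'$. By (S1) and continuity,

$$F^*=\beta F,\qquad D\log\nu[F^*]=-\alpha\qquad\text{on }U.$$

Substituting into the starred equation (2) gives

$$A^*\theta^*=\nu\{\beta A\theta+(\Gamma^*-\alpha I-\beta\Gamma)y\}.\tag{S6}$$

For $g\in G$, this reads $(A^*\theta^*)_g=\nu\beta(A\theta)_g$. The left side is nonnegative, and $(A\theta)_g>0$ by regularity. Therefore $\beta>0$.

(b) By (S5), the column space of $A$ is contained in that of $A^*$, so $K^*\ge K$. If $K^*=K$, the spaces are equal. They contain no unit vector $e_g$, because the other $p-1$ rows of $A$ have rank $K$. So $G$ contains every gene, and (S4) gives the claim. In this case (S6) becomes $A^*\theta^*=\nu\beta A\theta$.

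(c) Let $\mu=(s\,d_gx_g)_g$ be the vector of Poisson means. For $v\in[0,1]^p$,

$$\mathbb E\prod_g(1-v_g)^{X_g}=\mathbb Ee^{-\langle v,\mu\rangle}.$$

By analyticity and uniqueness of Laplace transforms, the counts determine the law of $\mu$. On the event that all coordinates of $\mu$ are positive, $\mu/|\mu|_1=x$. The law of $x$ restricted to this event has the same null sets as its full law. Thus $M$ and $M^*$ have the same closure in $\Delta$. An embedded manifold is open and dense in its closure, so $U=M\cap M^*$ is open and dense in both.

Now suppose $K^*=K$ and both models have pure cells of every type. Then $\theta(U)$ spans $\mathbb R^K$, and (b) applies. The closed convex cone generated by $A\theta(U)$ is $A[0,\infty)^K$, and likewise for the starred model. The two cones coincide because $A^*\theta^*=\nu\beta A\theta$. Their extreme rays give the normalized programs. The memberships are the coordinates of the common vector $A\theta/|A\theta|_1$ in this basis. □

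### S1.2 Lineages with a pure root

Along a path from the root, a gene with parameters $\omega=(c,\gamma)\in\mathbb R^K\times\mathbb R$ has expression

$$y(t;c,\gamma)=c^Te_1+\gamma\int_0^te^{-\gamma(t-s)}c^T\{\theta(s)-e_1\}\,ds.\tag{S7}$$

This is an entire function of $\omega$. An analytic identity that holds for positive parameters therefore also holds at negative rates, where different ages have different orders of growth.

**Lemma S2 (Growth).** *Let $t_1,\dots,t_N>0$ be ages on one path from the root. There are an index $k$ and a sequence $r_n\to\infty$ such that, for every $j$,*

$$|y(t_j;e_k,-r_n)|=\exp\{r_n(t_j+o(1))\}.$$

*If the ages are linearly independent over $\mathbb Q$, no nonzero polynomial vanishes on all the vectors $(y(t_j;\omega))_{j\le N}$ with $\omega$ positive.*

*Proof.* Some coordinate $f=\theta_k-(e_1)_k$ is not almost everywhere zero on any interval $[0,\epsilon]$. Put $\tau=\min_jt_j$ and $\ell(r)=\int_0^\tau e^{-rs}f(s)\,ds$. We first recall the classical argument that

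$$\limsup_{r\to\infty}r^{-1}\log|\ell(r)|=0.\tag{S8}$$

The function $\ell$ is bounded for $r\ge0$. So if (S8) fails, then $\ell(r)=O(e^{-\epsilon r})$ for some $0<\epsilon<\tau$. Consider

$$g(\zeta)=\int_0^\epsilon e^{\zeta(\epsilon-s)}f(s)\,ds.$$

This function is entire of exponential type and is bounded on $\mathrm{Re}\,\zeta\le0$. It is also bounded on the positive real axis, since

$$g(r)=e^{\epsilon r}\ell(r)-\int_\epsilon^\tau e^{-r(s-\epsilon)}f(s)\,ds.$$

The Phragmén–Lindelöf principle, applied to the two right quadrants, shows that $g$ is bounded and hence constant. It tends to zero as $\zeta\to-\infty$, so $g\equiv0$. Then $f=0$ almost everywhere on $[0,\epsilon]$, a contradiction.

Choose $r_n$ attaining (S8). By (S7),

$$y(t_j;e_k,-r)=(e_1)_k-re^{rt_j}\{\ell(r)+O(e^{-r\tau})\},$$

which proves the first claim.

Along this sequence, a monomial with exponents $(i_1,\dots,i_N)$ has absolute value $\exp\{r_n(\sum_ji_jt_j+o(1))\}$. For rationally independent ages, distinct monomials have distinct growth rates. Every nonzero polynomial therefore has one dominant term and is nonzero for large $n$. By analyticity, it cannot vanish for all positive $\omega$. □

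The next lemma is a dimension count of the kind used by Sontag (2002).

**Lemma S3.** *Let $f(\eta,\omega)$ be defined for $\eta$ in a box in $\mathbb R^d$ and $\omega\in\mathbb R^{K+1}$. Suppose it is analytic in $\omega$, and that it and all its $\omega$-derivatives are locally Lipschitz in $(\eta,\omega)$. If $p>d$, then for almost every $(\omega_1,\dots,\omega_p)$ there is no $\eta$ such that $f(\eta,\cdot)\not\equiv0$ and $f(\eta,\omega_g)=0$ for all $g$.*

*Proof.* Suppose such an $\eta$ exists. For each $g$, some $\omega$-derivative $f_g$ of $f$, possibly $f$ itself, vanishes at $(\eta,\omega_g)$ and has a nonzero derivative there in one coordinate of $\omega_g$. On the nearby zero set of $f_g$, that coordinate is a Lipschitz function of $\eta$ and the other $K$ coordinates.

There are countably many choices of derivatives and coordinates, and countably many neighborhoods suffice for each. The exceptional tuples are thus covered by countably many Lipschitz images of subsets of $\mathbb R^{d+pK}$. Since $d+pK<p(K+1)$, they form a null set. □

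*Proof of Theorem 2.* Regularity holds outside the zero set of a nonzero polynomial in $(C,\gamma)$. It remains to check richness and embedding.

**Richness.** Fix an open interval $O$ in an edge and a degree $D$. Let $\mathcal P$ be the space of polynomials $Q(\theta,y)$ of degree at most $D$. Let $\mathcal N$ be the subspace for which $Q(\theta(t),\cdot)\equiv0$ for all $t\in O$. Choose a basis $Q_1,\dots,Q_N$ of $\mathcal P/\mathcal N$. None of these objects depends on the genes.

We choose pairs $(t_j,w_j)\in O\times\mathbb R^p$ successively. While fewer than $N$ have been chosen, some $Q\in\mathcal P\setminus\mathcal N$ vanishes at all the points $(\theta(t_j),w_j)$. The set of $t\in O$ with $Q(\theta(t),\cdot)\not\equiv0$ is nonempty and open. Choose the next age in this set, outside the rational span of the previous ages. Choose the next $w$ so that $Q$ is nonzero at the new pair.

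Each step raises the rank of the evaluation map. After $N$ steps the ages are rationally independent, and

$$\Psi(w_1,\dots,w_N)=\det[Q_i(\theta(t_j),w_j)]_{i,j\le N}$$

is a nonzero polynomial.

Now substitute $w_j=y(t_j)$. The variables belonging to gene $g$ become $(y(t_j;\omega_g))_{j\le N}$. By Lemma S2, as $\omega_g$ varies, this vector ranges over a set on which no nonzero polynomial vanishes. A product of such sets has the same property, by induction on the number of factors. Hence $\Psi(y(t_1),\dots,y(t_N))$ is a nonzero analytic function of $(C,\gamma)$, and it is nonzero almost everywhere.

Whenever it is nonzero, each $Q\in\mathcal P$ that vanishes along $O$ belongs to $\mathcal N$. Intersecting over all degrees and a countable base of intervals proves richness for almost every $(C,\gamma)$.

**Immersion.** If $\dot x=0$ at an age $t>0$ inside an edge, then $\dot y=\rho y$ for some $\rho$. Every $\omega_g$ is then a zero of

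$$f(\eta,\omega)=\gamma c^T\vartheta-(\gamma+\rho)\,y(t;\omega),\qquad\eta=(t,\rho,\vartheta)\in\mathbb R^{K+2},$$

at $\vartheta=\theta(t)$. The exponential growth in Lemma S2 shows that $f(\eta,\cdot)\not\equiv0$. Since $p>K+2$, Lemma S3 excludes this for almost all genes.

**Injectivity.** Suppose distinct points $\xi,\xi'$ of the closed tree, with ages $t\ge t'$, have the same composition. For some $\rho>0$, every $\omega_g$ is a zero of

$$f=y(\xi;\omega)-\rho\,y(\xi';\omega).$$

For each pair of edges, this family has three parameters $(t,t',\rho)$.

If $t>t'$, then $f\not\equiv0$ by Lemma S2, because (S7) gives $y(\xi';e_k,-r)=O(e^{rt'})$. If $t=t'$ and $f\equiv0$, setting $\omega=(e_1,0)$ gives $\rho=1$. Uniqueness of Laplace transforms then shows that the two paths carry the same activities almost everywhere. This is impossible just after the node where they separate. So Lemma S3 gives injectivity for almost all genes.

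A continuous injection of the compact tree is a homeomorphism onto its image. Together with the immersion property, this shows that $x$ embeds $M$. The final assertion follows from Theorem 1(a) and (c). □

### S1.3 Recovery and sharpness

*Proof of Theorem 3.* Let $\mathcal A_0$ be the span of $A\theta$ over the arc, and let $P_0$ be the orthogonal projector onto $\mathcal A_0^\perp$. Its rank is at least three. By regularity, $P_0e_g\ne0$ for every $g$.

The function $\mathcal Tq$ has second derivative $-\langle q(x),x'\rangle$. Thus $q\in\mathcal K$ exactly when $\langle q(x),x'\rangle=0$ along the arc. Because $\langle q(w),w\rangle\equiv0$,

$$\langle q(x),x'\rangle=t'\,|y|_1^{-3}\langle q(y),A\theta-\Gamma y\rangle.$$

Richness and separation of homogeneous parts now give

$$\mathcal K=\{q\in\mathcal Q:\langle q(w),\Gamma w\rangle\equiv0\text{ and }\langle q(w),a\rangle\equiv0\text{ for all }a\in\mathcal A_0\}.$$

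Hence $\mathcal A_0\subset\mathcal A$ and $\gamma^\circ\in\mathcal B$. Conversely, each coordinate of $P_0w\wedge P_0\Gamma w\wedge P_0v$ equals $\langle q(w),v\rangle$ for some $q\in\mathcal K$. Lemma S1(ii) gives $\mathcal A\subset\mathcal A_0$, and Lemma S1(iii) gives $\mathcal B\subset\mathbb R\gamma^\circ$. By richness and Lemma S1(i), the closed set where $Px\wedge P\Gamma x=0$ contains no interval.

Write $\gamma^\circ=\sigma_0b$ with $\sigma_0=\pm1$. Differentiating $x=y/|y|_1$ gives

$$x'=t'\frac{A\theta}{|y|_1}-\sigma_0t'Bx-\kappa_0x\tag{S9}$$

for a scalar function $\kappa_0$. Apply $P$. Under the independence assumption, the unique solution of (5) is $\lambda=\sigma_0t'$ and $\kappa=\kappa_0$. Thus $\Lambda(u)=\sigma_0\{t(u)-t(0)\}$.

Summing the coordinates of (S9) gives

$$\lambda\langle b,x\rangle+\kappa=t'\,|A\theta|_1/|y|_1.$$

So $S$ has the sign of $t'$, and $\sigma=\sigma_0$. □

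*Proof of Theorem 4.* At $\xi_0$, the space $L=\mathbb Ry\oplus Dy(T_{\xi_0}M)$ has dimension $m+1<p$. Since $y$ is positive, $\Gamma^*y\notin L$ for almost every $\gamma^*$. Choose $\kappa_0$ large enough that

$$v=\Gamma^*y+Dy[f]+\kappa_0y$$

is positive. Then $v\notin L$, so some complement of $L$ contains $v$. This complement has dimension $K^*=p-m-1$. It has a basis of vectors close to $v/K^*$, and hence positive, whose sum is $v$. Use them as the columns of $A^*$, and put $C^*=(\Gamma^*)^{-1}A^*$.

Near $\xi_0$, the column space of $A^*$ remains complementary to $L$. There is therefore a unique decomposition

$$\Gamma^*y=A^*\vartheta-Dy[F^*]-\kappa y,$$

with continuous coefficients. At $\xi_0$ we have $\vartheta=\mathbf 1$ and $F^*=f$. On a smaller neighborhood, $\vartheta$ is positive and $F^*$ does not vanish.

Solve $D\log\nu[F^*]=\kappa$ locally for a positive $C^1$ function $\nu$. For $m=1$ this is an ordinary integral. For $m\ge2$, both $F^*$ and $\kappa$ are $C^1$, and we integrate along the flow from a transversal. Then $y^*=\nu y$ and $\theta^*=\nu\vartheta$ satisfy (2) and give the same compositions. □

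### S1.4 Estimation

*Proof of Theorem 5.* Write $\varepsilon=\varepsilon_n$. Parametrize the arc by $u=H(t)$, so that $x(u)$ is $C^2$. The bins have width $h\asymp\varepsilon^{1/2}$ and midpoints $u_j$.

By (7) and Taylor's theorem, the mean proportion in bin $j$ is

$$x(u_j)+O_P(\varepsilon+h^2+1/n)+\eta_j,$$

uniformly in $j$. Given the ages and ranks, the $\eta_j$ are independent and centered, with second moments $O(1/(nh))=O(\varepsilon^{3/2})$.

Write $E=\hat x-x=E_0+E_1$, where $E_1$ interpolates the $\eta_j$. The interpolation basis functions are bounded, have slopes $O(1/h)$, and have supports of length $O(h)$. Therefore

$$\|E_0\|_\infty=O_P(\varepsilon),\qquad\|E\|_2=O_P(\varepsilon^{3/4}),\qquad\|E'\|_2=O_P(\varepsilon^{1/4}).\tag{S10}$$

Hoeffding's inequality and a union bound over the bins give

$$\|E\|_\infty=O_P\big(\varepsilon^{3/4}\sqrt{\log(1/\varepsilon)}\big).\tag{S11}$$

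Fix $q\in\mathcal Q$. Since $\hat x$ is bounded,

$$\langle q(\hat x),\hat x'\rangle-\langle q(x),x'\rangle=\langle Dq(x)E,x'\rangle+\langle q(x),E'\rangle+O(|E|^2+|E||E'|).$$

By (S10), the remainder has integral $O_P(\varepsilon)$. The kernel defining $\mathcal T$ is Lipschitz and vanishes at $u=0$ and $u=1$. After integration by parts, the linear terms contribute $\int\langle g_v,E\rangle$, where $g_v$ is deterministic and bounded uniformly in $v$.

The contribution of $E_0$ is $O_P(\varepsilon)$. That of $E_1$ is conditionally centered, with variance of order $h^{-1}\cdot h^2/(nh)=1/n$, uniformly in $v$. Since $\mathcal Q$ is finite-dimensional,

$$\|\hat{\mathcal T}-\mathcal T\|_{\mathcal Q\to L^2}=O_P(\varepsilon).$$

The nonzero singular values of $\mathcal T$ are fixed. By Weyl's inequality, thresholding at $\varepsilon^{1/2}$ selects the correct dimension with probability tending to one. The Davis–Kahan theorem then bounds the error in the projector $\Pi_{\mathcal K}$ by $O_P(\varepsilon)$.

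The other two spaces in (4) are null spaces of the linear maps

$$a\mapsto\big[q\mapsto\langle(\Pi_{\mathcal K}q)(w),a\rangle\big],\qquad b\mapsto\big[q\mapsto\langle(\Pi_{\mathcal K}q)(w),\mathrm{diag}(b)w\rangle\big].$$

Both depend linearly on $\Pi_{\mathcal K}$, so the same argument applies. It gives the correct dimensions, $\|\hat P-P\|=O_P(\varepsilon)$, and $|\hat b-b|_2=O_P(\varepsilon)$ for the nearer choice of $b=\pm\gamma^\circ$.

Each integrand in (6) has the form $\langle W(x,P,b),x'\rangle$. By the independence assumption, $W$ is smooth near the compact set of true arguments. Writing $\hat W=W(\hat x,\hat P,\hat b)$, the error in an integral up to $u$ is

$$\int_0^u\langle\hat W-W,\hat x'\rangle+\int_0^u\langle W,E'\rangle.$$

The first term is $O_P(\|E\|_\infty+\varepsilon)$, because $\|\hat x'\|_2=O_P(1)$. The second is $O(\|E\|_\infty)$ by integration by parts. Both bounds are uniform in $u$.

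Since $S$ and $\Lambda(1)$ are nonzero, their signs are estimated correctly with probability tending to one. Theorem 3, (S11), (7) and the Lipschitz continuity of $H^{-1}$ now give both bounds. □

### S1.5 Sheets

*Proof of Theorem 6.* Regularity is immediate. Fix an open box $O$ of states and a degree $D$. Let $Q_1,\dots,Q_N$ be a basis of the polynomials in $(\theta,J)$ of degree at most $D$. Choose points $\xi_j=(t_j,z^0)\in O$ with $0<t_1<\dots<t_N$. We claim that the continuous affine map

$$\theta\mapsto(\theta(\xi_j),J(\xi_j))_{j\le N},$$

defined on all $\mathbb R^K$-valued $C^r$ functions, is onto.

Take $\theta(t,z)=\phi_0(t)+\sum_i(z_i-z_i^0)\phi_i(t)$. At $z^0$, the values of $\theta$ and $y$ depend only on $\phi_0$, and $\partial_{z_i}y$ depends only on $\phi_i$. It therefore suffices to show that the functionals

$$\phi\mapsto e_k^T\phi(t_j),\qquad\phi\mapsto\int_0^{t_j}e^{-\gamma_g(t_j-s)}(A\phi(s))_g\,ds$$

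are linearly independent on smooth $\mathbb R^K$-valued functions.

In any linear relation, the point masses must vanish separately from the densities. On $(t_{N-1},t_N)$, only the densities with $j=N$ are present. Their coefficients vanish, because the exponentials $e^{\gamma_gs}$ are independent and the rows of $A$ are nonzero. Descending in $j$ proves the claim.

Consequently $\det[Q_i(\theta(\xi_j),J(\xi_j))]$ is a continuous polynomial function of $\theta$ that is not identically zero. It is nonzero on a dense open set. On that set, no nonzero polynomial of degree at most $D$ vanishes along $O$. Intersecting over all degrees and a countable base of boxes, and restricting to the open set of positive activities, gives the required residual set. □
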